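# Computing Optimal Tolls in Arc-based Traffic Assignment Models: A Tight Lower Bound under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arc-based traffic assignment models (TAMs) are meant to spare the planner an enumeration of routes. Chiu, Maheshwari, Su and Sastry gave an adaptive tolling scheme for such a model, in which logit travelers use all acyclic routes of a network with two-way streets. Their scheme runs on an auxiliary graph that can be exponentially large. We determine how much of this cost any method can remove. Consider two-way networks with $n$ nodes, affine latencies and a fixed degree bound $\Delta\ge3$. Let $\delta$ be $\ln(\Delta-1)$ minus the product of the logit parameter and the least free-flow time. Assuming the randomized Gap Exponential Time Hypothesis (Gap-ETH), we prove that approximating the optimal toll takes time $\exp(\Omega(n\delta^2))$, for $\delta$ ranging from $\omega(\sqrt{\ln n/n})$ up to a small constant. We then give a randomized toll iteration that takes time $n^{O(1)}\exp(O(n\delta^2))$ when the parameters and the inverse accuracy are polynomially bounded. Under Gap-ETH, polynomial time therefore ends when $\delta$ is of order $\sqrt{\ln n/n}$. For one-way networks of out-degree at most $\Delta-1$, the exponent is $n\delta$ instead.

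## I. INTRODUCTION

A toll can relieve congestion only if the planner can find it, by calculation or by repeated adjustment. How long this takes depends on the model of route choice.

In the Markovian logit model [3], [4], travelers pick one arc at a time, and efficient solvers are available [5]. That model, however, lets travelers drive in cycles. Chiu et al. [2] exclude cycles by moving the choices to a *condensed DAG* (CoDAG), whose paths are the acyclic routes of the network. In [1], they show that marginal pricing induces the perturbed social optimum in this model. For affine latencies, they also analyze an adaptive toll update, of the type studied in [6], [7], that approaches the optimal toll. Each round of their dynamics processes the whole CoDAG. On a complete graph the CoDAG is exponentially large, since it must remember which nodes have been visited. This leaves open whether a better representation, learning rule or toll update could make the scheme efficient.

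Earlier work on paths suggests an obstacle. Valiant [8] proved that counting acyclic routes is #P-complete. Jerrum, Valiant and Vazirani [9] made sampling cycles hard by using gadgets that reward length, and Najt, DeFord and Solomon [10] adapted this to planar graphs. Our reduction starts from the same idea. These results do not say how the running time depends on the travelers' noise level. Sharp thresholds between easy and hard are known for other counting problems, such as independent sets [11], [12].

The closest probabilistic work concerns self-avoiding walks on finite graphs, where the length scale $\sqrt n$ is known to be critical in mean-field settings [13], [14]. Dozier [15] proved that a non-backtracking walk much longer than $\sqrt n$, on a regular graph of fixed degree at least three, is likely to meet itself. Bencs et al. [16] bound the expected time until it does.

In this work, we determine the worst-case time needed to find the optimal toll, under Gap-ETH and up to a constant in the exponent. The latencies are affine and the degree bound $\Delta$ is fixed. A traveler gains at most $\ln(\Delta-1)$ in entropy per arc, and pays at least $\beta\theta_{\min}$, where $\beta$ is the logit parameter and $\theta_{\min}$ is the least free-flow time. Call the difference $\delta$. Our results are as follows.

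1. Under Gap-ETH, two-way networks require time $\exp(\Omega(n\delta^2))$ for $\delta$ between $\omega(\sqrt{\ln n/n})$ and a small constant. This holds even for estimating one toll in $[0,1]$ to within $0.49$ (Theorem 1).
2. For polynomially bounded parameters and inverse accuracy, time $n^{O(1)}\exp(208\,n\max\{\delta,0\}^2)$ suffices (Theorem 2).
3. On one-way networks of out-degree at most $\Delta-1$, both statements hold with exponent $\Theta(n\delta)$ (Proposition 1). The square is thus an effect of two-way streets.

To our knowledge, neither the exponent $n\delta^2$ nor the resulting window $\sqrt{\ln n/n}$ was known. The main step is the lower bound. Our gadget has about $\delta^{-2}$ nodes, and forcing a route to leave it through one given node would cost about $\ln(1/\delta)$ in entropy. We avoid this loss by giving each gadget about $1/\delta$ exits. Routes can then return to a gadget, and we show that its reward is collected only once.

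Section II describes the model. Section III gives the lower bound, and Section IV the matching toll dynamics. Section V treats one-way networks, and Section VI concludes. The Appendix contains full proofs of all lemmas that are sketched in the text.

*Notation.* We write $[k]=\{1,\dots,k\}$ and $\delta_+=\max\{\delta,0\}$. A *path* repeats no node and may consist of a single node, while a *walk* may repeat nodes. The number of arcs of a path $r$ is $|r|$.

## II. SETUP

A network is a loopless directed multigraph with $n$ nodes and arc set $A$. One unit of demand travels from an origin $o$ to a destination $d\neq o$. A *route* is a path from $o$ to $d$, and we assume that one exists. A network is *two-way of degree $\Delta$* if it arises from an undirected multigraph of maximum degree at most $\Delta$ by replacing each edge with two opposite arcs. Throughout, $\Delta\ge3$.

### A. Cost Model

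As in [1, Assumption 1], arc $a$ has latency $s_a(w)=\theta_{a,0}+\theta_{a,1}w$ with positive coefficients. Opposite arcs may have different latencies. Let $\theta_0=(\theta_{a,0})_a$ and $D=\operatorname{diag}(\theta_{a,1})$, and let $\theta_{\max}$ be the largest of all the coefficients. The coefficients and the logit parameter $\beta>0$ are rational. The *deficit* is

$$\delta:=\ln(\Delta-1)-\beta\min_{a}\theta_{a,0}.$$

Given arc costs $c$, the *weight* of a path $r$ is $x(r)=\exp(-\beta\sum_{a\in r}c_a)$. The *loading* $W(c)\in[0,1]^A$ is given by

$$W_a(c)=\frac{\sum_{\text{routes } r\ni a}x(r)}{\sum_{\text{routes } r}x(r)}.$$

### B. CoDAG Equilibrium and Optimal Toll

The origin–destination paths of the CoDAG correspond one to one to routes. By the cost-to-go recursion in [1, Section II], $e^{-\beta z_a}$ is the total weight of the CoDAG paths to $d$ that begin with $a$. The logit choice probabilities along a route $r$ therefore telescope to a quantity proportional to $x(r)$. So under tolls $p$, the equilibrium flow on the original arcs satisfies $w=W(\theta_0+Dw+p)$.

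The *optimal toll* $\bar p$ of [1, Theorem 2] equals $Dw$ at its own equilibrium. Hence

$$\bar p=D\,W(\theta_0+2\bar p).\tag{1}$$

This equation has a unique solution (Lemma 5), and it is the only property of the model that we use. In particular, $0\le\bar p_a\le\theta_{a,1}$.

## III. OPTIMAL TOLL: HARDNESS OF APPROXIMATION

Fix $\epsilon_0\in(0,1)$ and an integer $b\ge1$. Consider CNF formulas with $M$ clauses, at most three literals per clause, and between one and $b$ occurrences of each variable. Call a formula *far* if every assignment violates at least $\epsilon_0M$ clauses. The *gap problem* is to tell satisfiable formulas from far ones. It is NP-hard for suitable $\epsilon_0$ and $b$ [17], [18].

**Assumption 1 (Gap-ETH [19], [20]).** For some $\epsilon_0$, $b$ and $c_0>0$, no randomized algorithm solves the gap problem in time $O(e^{c_0M})$ with error probability at most $1/3$.

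Bounding the occurrences does not strengthen the usual hypothesis for formulas of linear size, by the linear-size reduction in [18].

Call a sequence $(\beta_n)$ of positive rationals *admissible* if it is nondecreasing, is computable in time polynomial in $n$, and satisfies $\delta_n:=\ln(\Delta-1)-\beta_n>0$. Its *toll problem* is the following. The input is an $n$-node two-way network of degree $\Delta$, with $\beta=\beta_n$. One arc $a^*$ has latency $1+w$, and all others have latency $1+w/n$. The task is to estimate $\bar p_{a^*}$ to within $0.49$, with probability at least $2/3$. Note that the constant answer $1/2$ always has error at most $1/2$.

**Theorem 1.** *Fix $\Delta\ge3$.*

*(a) Under Assumption 1, there exist $c_1,\delta_0>0$ with the following property. For every admissible sequence with $\delta_n\le\delta_0$ and $n\delta_n^2/\ln n\to\infty$, no randomized algorithm solves the toll problem in time $n^{O(1)}\exp(c_1n\delta_n^2)$.*

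*(b) If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, there exists $\delta_0>0$ with the following property. For every $\nu>0$ and every admissible sequence with $\delta_n\le\delta_0$ and $\delta_n=\Omega(n^{-1/2+\nu})$, no randomized algorithm solves the toll problem in polynomial time.*

The theorem also limits adaptive schemes. Take any toll update and learning rule whose rounds can be simulated in time polynomial in $n$. In the setting of (a), they cannot guarantee this accuracy from round $\exp(c_1n\delta_n^2)$ onward, since simulating them would solve the toll problem.

The proof has three steps. We turn a formula into a graph in which a walk should visit many vertices with few repetitions (Lemma 1). We then build a random gadget that rewards a route once, however often the route enters it (Lemmas 2 and 3). Finally, we attach one gadget to each vertex (Lemma 4).

**Lemma 1.** *Let $\eta=\epsilon_0/(2800b)$ and let $M$ be large. A formula can be mapped in polynomial time to a simple undirected graph $H$ with $m\in[M,69M]$ vertices, maximum degree at most four, and two vertices $v_s,v_t$ of degree one, such that:*

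1. *If the formula is satisfiable, $H$ has a Hamiltonian path from $v_s$ to $v_t$.*
2. *If it is far, every walk $v_1,\dots,v_k$ in $H$ with $u$ distinct vertices satisfies $2u-k\le(1-20\eta)m$.*

*Proof sketch.* We use the textbook reduction to Hamiltonian paths [21] and count defects, in the spirit of [22]. See Appendix A.1. ∎

Now give every arc unit cost, so that each arc has weight $x=e^{-\beta}=e^{\delta}/(\Delta-1)$. Let $0<\delta\le1/4$, so that $0.4<\beta<\ln\Delta$. For a large integer $\lambda$ fixed below, put

$$\kappa=\frac{\Delta-2}{\Delta},\qquad \Lambda=\frac{\lambda^2}{2\kappa},\qquad \Lambda^+=\frac{(\lambda+3)^2}{2\kappa},\qquad \Lambda^-=\Lambda-2\lambda-1-\ln(2\Delta).$$

Choose an even integer $Q$ with $\lambda\le\delta Q\le\lambda+1$, and let $N=Q^2$.

**Definition 1 (District).** A *district* has $N$ *inner nodes*, each with $\Delta$ half-edges, and $Q$ *gates*, each with one half-edge. Its edges come from a uniformly random perfect matching of the half-edges, with loops discarded. A *crossing* is a path from one gate to a different gate. A crossing with $t$ inner nodes has *value* $x^t$. The value of a tuple of crossings is the product of their values.

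**Lemma 2.** *Let $k\ge1$, and fix $2k$ distinct gates $i_1,j_1,\dots,i_k,j_k$. Consider the $k$-tuples of node-disjoint crossings whose $l$-th member runs from $i_l$ to $j_l$. Their expected total value is at most $(2/Q)^ke^{\Lambda^+}$.*

*Proof sketch.* Using $t$ inner nodes in total gains about $\delta t-\kappa t^2/(2N)$ in the exponent, however they are divided among the crossings. See Appendix A.2. ∎

**Lemma 3.** *Fix $\Delta$ and $\lambda$. Let $R_i$ be the total value of the crossings that start at gate $i$. Then $\mathbb P(R_i\ge e^{\Lambda^-})\to1$ as $\delta\to0$.*

*Proof sketch.* We apply the second moment method to crossings with about $\lambda Q/\kappa$ inner nodes. See Appendix A.3. ∎

Fix $\lambda$ so large that

$$\Lambda^+\le(1+\eta)\Lambda,\qquad \Lambda^-\ge(1-\eta)\Lambda,\qquad \eta\Lambda\ge4+11\ln\Delta.\tag{2}$$

Choose integers $L$ and $L'$ with

$$\tfrac\Lambda2+4\le\beta L\le\tfrac\Lambda2+4+2\beta,\qquad (\tfrac12-6\eta)\Lambda m\le\beta L'\le(\tfrac12-5\eta)\Lambda m.\tag{3}$$

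We build an undirected multigraph $G$ as follows.

- Each vertex $v$ of $H$ gets an independent district, with gates $(v,i)$ for $i\in[Q]$.
- Each gate $(v,i)$ is extended by four new nodes to a five-node path that has the gate at one end. This path is the *junction* of $v$ in *layer* $i$.
- For each edge $vv'$ of $H$ and each layer, a path of $L$ edges, called a *link*, joins the junctions of $v$ and $v'$ in that layer. Links end at new junction nodes, with at most one link per node.
- Choose a new node without a link in the junction of $v_s$ in layer 1, and call it $o'$. Choose $d_j$ likewise in the junction of $v_t$ in layer $j$, for each $j\in[Q]$.
- A path of $L'$ edges joins a further node $o$ to $o'$.

Inner nodes have degree at most $\Delta$, and all other nodes have degree at most three. Let $Y_j$ be the total weight of the paths from $o$ to $d_j$ in $G$.

**Lemma 4.** *There exist $C$ and $\delta_0\in(0,1/4]$, depending only on $\Delta$, $\epsilon_0$ and $b$, such that the following holds for $0<\delta\le\delta_0$ and large $M$. The graph $G$ has at most $CM/\delta^2$ nodes. If the formula is satisfiable, then $\sum_jY_j\ge e^{2m}$ with probability at least $0.9$. If it is far, then $\sum_jY_j\le e^{-2m}$ with probability at least $0.9$.*

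*Proof sketch.* A path in $G$ follows a walk in $H$. It gains about $\Lambda$ per distinct vertex and pays about $\Lambda/2$ per step. The balance is $(2u-k)\Lambda/2$, to which Lemma 1 applies. See Appendix A.4. ∎

*Proof of Theorem 1.* In both parts, $n\delta_n^2$ tends to infinity. Since $\delta_n$ is nonincreasing, $n\delta_n^2$ grows by less than one from $n$ to $n+1$. Given a formula with $M$ large, we can therefore scan $n=1,2,\dots$ and find $n$ with

$$CM\le n\delta_n^2\le2CM.$$

This interval, like those for $Q$, $L$ and $L'$, leaves room for finite-precision arithmetic. Since $n\delta_n^2/\ln n\to\infty$, we have $\ln n=o(M)$. In particular, $Q\le n\le e^m$.

Build $G$ with $\delta=\delta_n$, and pad it to $n$ nodes with isolated nodes. For $j\in[Q]$, form a two-way network $G_j$ with destination $d_j$ by adding one edge between $o$ and $d_j$. It still has degree $\Delta$. Let $a^*$ be the new arc from $o$ to $d_j$, and assign the latencies of the toll problem.

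At the costs $\theta_0+2\bar p$, the route $a^*$ has weight in $[e^{-3\beta},1]$. Any other route has fewer than $n$ arcs, each with $\bar p_a\le1/n$. These other routes therefore have total weight in $[e^{-2\beta}Y_j,Y_j]$. By (1),

$$\bar p_{a^*}\le e^{2\beta}/Y_j,\qquad 1-\bar p_{a^*}\le e^{3\beta}Y_j.\tag{4}$$

By Lemma 4, the following holds with probability at least $0.9$. For a satisfiable formula, some $Y_j\ge e^m$, so $\bar p_{a^*}<0.01$ in some $G_j$. For a far formula, $\bar p_{a^*}>0.99$ in every $G_j$.

Run an algorithm for the toll problem $O(\ln Q)$ times on each $G_j$, and take medians. Answer "satisfiable" if some median is below $1/2$. This solves the gap problem with error probability below $1/3$.

In (a), the total time is $\exp(o(M)+2c_1CM)$, which contradicts Assumption 1 for $c_1=c_0/(4C)$. In (b), take $\epsilon_0$ and $b$ for which the gap problem is NP-hard. Then $n^{2\nu}=O(M)$, so the total time is polynomial in $M$. ∎

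## IV. TOLL DYNAMICS AND RUNNING TIME

### A. Discrete-time Dynamics

We keep the toll update of [1], but replace the observed flow with a Monte Carlo estimate computed on the original network. The result is a procedure for a planner who knows $\beta$ and the latencies, rather than a model of how travelers learn.

Let $p[0]=0$ and $\gamma=1/(1+2\beta n\theta_{\max})$, and set

$$p[t+1]=p[t]+\gamma\big(-p[t]+D\,\widehat W[t]\big).\tag{5}$$

Here $\widehat W[t]\in[0,1]^A$ is an estimate of $W(\theta_0+2p[t])$. The tolls stay nonnegative, so every cost vector that occurs is at least $\theta_0$.

### B. Convergence Results

**Theorem 2.** *On every two-way network of degree $\Delta\ge3$ with affine latencies, and for every $\epsilon>0$, the iteration (5) can be implemented to return $p$ with $\|p-\bar p\|_\infty\le\epsilon$ with probability at least $2/3$. Its running time is*

$$\exp(208\,n\delta_+^2)$$

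*times a polynomial in the input length, $\beta\theta_{\max}$ and $\theta_{\max}/\epsilon$.*

We first show that polynomially many rounds suffice (Lemma 5). We then bound the total weight of all paths (Lemma 6), and show that this total controls the cost of a round (Lemma 7). Only Lemma 6 needs the network to be two-way.

**Lemma 5.** *Equation (1) has a unique solution. If every estimate in (5) has entrywise error at most $\epsilon'$, then*

$$\|p[t]-\bar p\|_\infty\le\theta_{\max}\sqrt{|A|}\,\big((1-\gamma)^t+\epsilon'\big).$$

*Proof.* The Jacobian of $W$ is $-\beta\Sigma$, where $\Sigma$ is the covariance matrix of the arc indicators of a random route. Its trace is at most $n$, so $0\preceq\Sigma\preceq nI$. In the coordinates $D^{-1/2}p$, the exact update has the symmetric Jacobian

$$(1-\gamma)I-2\gamma\beta D^{1/2}\Sigma D^{1/2},$$

whose eigenvalues lie in $[0,1-\gamma]$. The update is thus a Euclidean contraction in these coordinates, and its unique fixed point is the solution of (1).

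In the same coordinates, the initial error is at most $\sqrt{\theta_{\max}|A|}$, and each round adds at most $\gamma\epsilon'\sqrt{\theta_{\max}|A|}$. Summing the geometric series and multiplying by $\sqrt{\theta_{\max}}$ gives the claim. ∎

The next lemma is a birthday bound of the kind studied in [15], [16]. We need a Gaussian tail for all lengths, so we prove it directly.

**Lemma 6.** *In a two-way network of degree $\Delta$, the number of paths with $\ell\ge1$ arcs is at most*

$$n\Delta(\Delta-1)^{\ell-1}\exp\Big(1-\frac{\ell^2}{208n}\Big).$$

*Consequently, for any costs $c\ge\theta_0$, all paths together have weight at most $5n^2\exp(52n\delta_+^2)$.*

*Proof sketch.* By Kac's recurrence argument [23], a walk that leaves a long path sideways soon returns to it. Reversing the path shows that, on average, at least half of these returns meet its earlier part. Avoiding those returns costs entropy. See Appendix B.1. ∎

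**Lemma 7.** *Suppose that all paths of a network together have weight at most a given number $\chi$, at costs $c\geq0$. Then $W(c)$ can be estimated with entrywise error $\epsilon'$ and failure probability $\zeta$. The time needed is $\chi^4$ times a polynomial in the input length, $\ln\chi$, $\beta\|c\|_\infty$, $1/\epsilon'$ and $1/\zeta$.*

*Proof sketch.* We grow partial routes arc by arc, copying or discarding them as in Grassberger's method [24]. Estimates for shorter paths guide the growth of longer ones, an idea of Randall and Sinclair [25]. The number of copies is controlled by a form of the bubble inequality for self-avoiding walks [26, Section 1.5]. See Appendix B.2. ∎

To obtain Theorem 2, we may assume $\epsilon<\theta_{\max}$, since otherwise $p=0$ works. Take $\epsilon'=\epsilon/(2\theta_{\max}|A|)$ and run $T=\lceil\gamma^{-1}\ln(1/\epsilon')\rceil$ rounds. In each round, apply Lemma 7 with $\zeta=1/(3T)$ and with $\chi$ within a factor of two above the bound in Lemma 6. Lemma 5 then gives the required accuracy.

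## V. COMPARISON WITH ONE-WAY NETWORKS

Consider now arbitrary directed networks of out-degree at most $\Delta-1$, which we call *one-way*. A traveler again has at most $\Delta-1$ continuations, so the deficit keeps its meaning. Paths can no longer be reversed, however, and Lemma 6 fails.

**Proposition 1.** *On one-way networks, Theorem 2 holds with $\exp(4n\delta_+)$ in place of $\exp(208n\delta_+^2)$. Theorem 1(a) holds with $n\delta_n$ in place of $n\delta_n^2$, in both the hypothesis and the time bound.*

*Proof.* The paths with $\ell$ arcs have total weight at most $ne^{\delta\ell}$. So Lemma 7 applies with $\chi=n^2e^{n\delta_+}$, which gives the upper bound.

For the lower bound, take $H$ from Lemma 1, and choose an integer $\ell$ with $\Lambda':=\delta\ell-2\beta\in[1/\eta,1/\eta+1]$. Replace each vertex with a corridor of $\ell$ consecutive bundles, each consisting of $\Delta-1$ parallel arcs. Join the exit of each corridor to the entrances of its neighbors' corridors by a binary out-tree of depth two.

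Let $Z$ be the total weight of the paths from the entrance of $v_s$ to the exit of $v_t$. These follow paths of $H$, and a path of $H$ with $u$ vertices contributes $e^{2\beta+\Lambda'u}$. For a satisfiable formula, $\ln Z\ge\Lambda'm$. For a far formula, $u\le(1-20\eta)m$ and at most $4^m$ paths of $H$ contribute. Hence $\ln Z\le(\Lambda'-4)m$ for large $m$.

Prepend a directed path of $L'$ arcs with $(\Lambda'-3)m\le\beta L'\le(\Lambda'-1)m$. The total weight becomes at least $e^m$ in the first case and at most $e^{-m}$ in the second. The network has $O(M/\delta)$ nodes. Add the arc $a^*$, choose $n$ with $n\delta_n=\Theta(M)$, and conclude from (4) as in the proof of Theorem 1. ∎

## VI. CONCLUSION AND FUTURE WORK

For affine latencies and bounded degree, we have determined under Gap-ETH how quickly the optimal toll of [1] can be found. With polynomially bounded parameters, polynomial time extends to a deficit of order $\sqrt{\ln n/n}$ on two-way networks, and of order $\ln n/n$ on one-way networks. Beyond these windows, the exponents are $\Theta(n\delta^2)$ and $\Theta(n\delta)$.

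Three questions remain. (1) Our hard networks contain random regular districts and do not resemble road maps. What is the window for planar networks? (2) Does Theorem 1(a) follow from the Exponential Time Hypothesis without a gap? (3) Can a deterministic algorithm, or a plausible learning rule for travelers, match Theorem 2?

## APPENDIX

### A. Proofs for Section III

#### A.1 Proof of Lemma 1

*Construction.* We first build a digraph. A variable with $q$ occurrences gets a *row* of nodes

$$\mathrm{left},\ \sigma_0,\ f_1,\ g_1,\ \sigma_1,\ \dots,\ f_q,\ g_q,\ \sigma_q,\ \mathrm{right},$$

with arcs in both directions between consecutive nodes. If there are $V$ variables, add hubs $e_0,\dots,e_V$. Both ends of row $i$ have an arc from $e_{i-1}$ and an arc to $e_i$. Each clause gets a node $K$. If the $j$-th occurrence of a variable is in that clause, add arcs $f_j\to K\to g_j$ when the occurrence is positive, and $g_j\to K\to f_j$ when it is negative. The digraph has between $M$ and $23M$ nodes, and its in-degrees and out-degrees are at most three.

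To obtain $H$, replace each node $y$ with a path $y^-y^0y^+$, and each arc $y\to z$ with the edge $y^+z^-$. Put $v_s=e_0^-$ and $v_t=e_V^+$.

*Satisfiable formulas.* Traverse the rows of true variables rightward and the other rows leftward. Visit each clause node by a detour from one of its true literals. This gives a Hamiltonian path.

*Far formulas.* Take a walk with $k$ terms and $u$ distinct vertices, and delete every term that repeats an earlier one. The remaining stretches, together with the unvisited vertices, cover $H$ by at most

$$h=(k-u+1)+(m-u)$$

disjoint paths. Call a node of the digraph *regular* if none of its three copies is an end of one of these paths. At most $2h$ nodes are irregular. At a regular node, the cover uses exactly one incoming arc and one outgoing arc. It cannot use both arcs between two regular nodes, since that would create a cycle.

Call a row *intact* if all its nodes are regular. In an intact row, each $\sigma_j$ is traversed either rightward or leftward. These directions agree, as we now check for $\sigma_{j-1}$ and $\sigma_j$ when occurrence $j$ is positive.

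- If $\sigma_{j-1}\to f_j$ and $\sigma_j\to g_j$ are both used, then $g_j$ has no available outgoing arc.
- If $f_j\to\sigma_{j-1}$ and $g_j\to\sigma_j$ are both used, then $f_j$ has no available incoming arc.

A negative occurrence is the mirror image. Set the variable of an intact row to true exactly when the direction is rightward, and set the other variables arbitrarily.

Let $K$ be a regular clause node whose variables all have intact rows. If its incoming arc in the cover is $f_j\to K$, then $f_j\to\sigma_{j-1}$ is unused. The row is then rightward, and the positive literal is true. The case $g_j\to K$ is symmetric. So at most $2hb$ clauses are violated, and $h\ge\epsilon_0M/(2b)$. Since $20\eta m\le69\epsilon_0M/(140b)$, for large $M$ we obtain

$$2u-k=m+1-h\le(1-20\eta)m.\qquad∎$$

#### A.2 Proof of Lemma 2

Suppose the crossings have $t_1,\dots,t_k\ge0$ inner nodes, with sum $t\le N$. The inner nodes, and the half-edges by which they are entered and left, can be chosen in $\prod_{j<t}\big((N-j)\Delta(\Delta-1)\big)$ ways. Each choice prescribes $t+k$ pairs of the matching. The expected total value for these lengths is therefore

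$$e^{\delta t}\prod_{j=0}^{t-1}\frac{\Delta(N-j)}{\Delta N+Q-1-2j}\ \prod_{j=t}^{t+k-1}\frac1{\Delta N+Q-1-2j}.\tag{6}$$

The $j$-th factor of the first product is at most $\Delta(N-j)/(\Delta N-2j)\le1-\kappa j/N$. Each denominator in the second product is at least $N$, since $t\le N$ and $2k\le Q$. With $y=t/Q$, expression (6) is thus at most

$$N^{-k}\exp\Big(\delta t-\frac{\kappa t(t-1)}{2N}\Big)\le N^{-k}\exp\Big((\lambda+2)y-\frac{\kappa y^2}2\Big)\le N^{-k}e^{\Lambda^+-y}.$$

Now sum over $t_1,\dots,t_k$, using $\sum_{t\ge0}e^{-t/Q}\le2Q$ and $N=Q^2$. ∎

#### A.3 Proof of Lemma 3

As $\delta\to0$, we have $Q\to\infty$. Implied constants in this proof depend only on $\Delta$ and $\lambda$.

Let $y_0=\lambda/\kappa$. Call a crossing from gate $i$ *good* if its number $t$ of inner nodes lies in $[y_0Q,(y_0+1)Q]$. Let $\phi$ be the sum of $(\Delta-1)^{-t}$ over the good crossings. Then

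$$R_i\ge e^{\delta y_0Q}\phi\ge e^{2\Lambda}\phi.$$

*First moment.* Use (6) with $k=1$ and without the factor $e^{\delta t}$, and sum over the $Q-1$ final gates. For $j=O(Q)$, the $j$-th factor of the first product is $1-\kappa j/N-1/(\Delta Q)+O(Q^{-2})$. Hence

$$\mathbb E\phi\to\phi_0:=\frac1\Delta\int_{y_0}^{y_0+1}e^{-\kappa y^2/2-y/\Delta}\,dy\ \ge\ \frac1\Delta e^{-\Lambda-2\lambda-1}.$$

It therefore suffices to show that $\phi\ge\phi_0/2$ with probability tending to one.

*Second moment.* Fix a possible good crossing $r$, specified by its half-edges, and condition on its presence. We claim that, uniformly in $r$,

$$\mathbb E[\phi\mid r]\le\phi_0+o(1).\tag{7}$$

This gives $\mathbb E\phi^2\le(\phi_0+o(1))\,\mathbb E\phi$. Then $\operatorname{Var}\phi\to0$, and Chebyshev's inequality finishes the proof.

To prove (7), run a walk from gate $i$ that leaves each inner node by a uniformly random half-edge other than the one it arrived by. Given the matching, $\phi$ is the probability that this walk traces a good crossing. Given $r$, the other half-edges are matched uniformly, and we reveal their pairs as the walk needs them. Stop the walk when it reaches a gate, revisits a node, or has visited more than $(y_0+1)Q$ inner nodes. Every step either follows an edge of $r$ or reveals a new pair. Call steps of the second kind *fresh*.

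The walk has $O(Q)$ steps, and each fresh step lands on $r$ with probability $O(1/Q)$. Counting the start, the walk thus joins $r$ an expected $O(1)$ times. After arriving by an edge of $r$, it continues along $r$ with probability $1/(\Delta-1)\le1/2$. So it visits $O(1)$ nodes of $r$ in expectation.

It follows that each of the next two events has probability $O(Q^{-1/2})$, the first by Markov's inequality and the second by a union bound:

- the walk visits more than $\sqrt Q$ inner nodes of $r$;
- a fresh step lands on one of the first or last $\lceil\sqrt Q\rceil$ inner nodes of $r$.

Stop the walk also when either event occurs, and count this as a failure. This changes the probability of success by $o(1)$. For large $Q$, the stopped walk can reach a gate only by a fresh step.

Consider a fresh step that is preceded by $j$ fresh steps. The walk has visited at least $j-\sqrt Q$ inner nodes outside $r$. Each of them has $\Delta-2$ unrevealed half-edges besides those of arrival and departure. There are $Q-2$ unmatched gates, and $\Delta N+O(Q)$ unrevealed half-edges in all. So, whatever the history, this step ends the walk with probability at least

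$$\frac{\kappa j}{N}+\frac1{\Delta Q}-O(Q^{-3/2}),$$

and it reaches a gate with probability at most $(1+o(1))/(\Delta Q)$.

Hence the stopped walk reaches a gate at fresh step $j+1$ with probability at most

$$\frac{1+o(1)}{\Delta Q}\exp\Big(-\frac{\kappa j^2}{2N}-\frac{j}{\Delta Q}\Big).$$

It has then visited between $j$ and $j+\sqrt Q$ inner nodes. A good crossing therefore requires $y_0Q-\sqrt Q\le j\le(y_0+1)Q$. Summing over these $j$ gives (7). ∎

#### A.4 Proof of Lemma 4

The graph has at most $m(N+5Q)+2mQL+L'$ nodes. This is at most $CM/\delta^2$, because $Q\le(\lambda+1)/\delta$, while $L$, $L'/m$ and $m/M$ are bounded.

Let $Z$ be the total weight of the paths from $o'$ that end at one of $d_1,\dots,d_Q$. Then $\sum_jY_j=e^{-\beta L'}Z$.

The links used by such a path trace a walk $v_1=v_s,\dots,v_k=v_t$ in $H$. Its $l$-th visit takes place in the district and junctions of $v_l$. It begins in some layer $i_{l-1}$ and ends in some layer $i_l$, with $i_0=1$. A junction meets its district only at the gate. So if $i_l=i_{l-1}$, the visit stays in the junction. Otherwise, it contains exactly one crossing, from gate $(v_l,i_{l-1})$ to gate $(v_l,i_l)$.

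The path is determined by the walk, the layers and the crossings. Crossings in the same district are node-disjoint, and in particular have distinct gates.

*Far formulas.* Fix the walk, with $u$ distinct vertices, and the layers, with $q$ changes of layer. The districts are independent and $x<1$. By Lemma 2, the corresponding paths have expected total weight at most

$$x^{L(k-1)}e^{\Lambda^+u}(2/Q)^q.$$

Summing $(2/Q)^q$ over all layer sequences gives at most $3^k$. There are at most $4^k$ walks with $k$ terms. By (2), (3) and Lemma 1,

$$x^{L(k-1)}e^{\Lambda^+u}\le\exp\Big(\Lambda-4k+\eta\Lambda m+\frac\Lambda2(2u-k)\Big)\le\exp\big(\Lambda-4k+(\tfrac12-9\eta)\Lambda m\big).$$

Since $\sum_{k\ge1}(12e^{-4})^k<1$, we get $\mathbb EZ\le\exp(\Lambda+(\tfrac12-9\eta)\Lambda m)$. For large $m$, Markov's inequality gives $\ln Z\le(\tfrac12-8\eta)\Lambda m$ with probability at least $0.9$. In that event, (2) and (3) give $\sum_jY_j\le e^{-2\eta\Lambda m}\le e^{-2m}$.

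*Satisfiable formulas.* Fix a Hamiltonian path $v_1,\dots,v_m$ from $v_s$ to $v_t$, independently of the districts. Define $Q\times Q$ matrices $T_l$ with ones on the diagonal. For $i\ne j$, let $T_l(i,j)$ be the total value of the crossings from $(v_l,i)$ to $(v_l,j)$.

Every choice of layers and crossings along the Hamiltonian path gives a path in $G$. Each visit has at most nine edges beyond those counted in the value of its crossing. Let $\pi_1$ be the row vector $(1,0,\dots,0)$ and let $\mathbf 1$ be the all-ones column. Then

$$Z\ge x^{(L+9)m}\,\pi_1T_1\cdots T_m\mathbf 1.$$

Let $\pi_l$ be $\pi_1T_1\cdots T_{l-1}$, normalized to have sum one. Let $F$ be the sum of $\pi_l(i)$ over the pairs $(l,i)$ with $(T_l\mathbf 1)_i<e^{\Lambda^-}$. Every row sum is at least one, so concavity of the logarithm gives

$$\ln(\pi_1T_1\cdots T_m\mathbf 1)=\sum_l\ln(\pi_lT_l\mathbf 1)\ge\sum_{l,i}\pi_l(i)\ln(T_l\mathbf 1)_i\ge\Lambda^-(m-F).$$

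Choose $\delta_0$ so that the failure probability in Lemma 3 is at most $\eta/10$ for all $\delta\le\delta_0$. Since $\pi_l$ is independent of $T_l$, we have $\mathbb EF\le\eta m/10$. So $F\le\eta m$ with probability at least $0.9$. In that event, (2) and (3) give

$$\ln Z\ge(1-\eta)^2\Lambda m-(\tfrac\Lambda2+4+11\beta)m\ge(\tfrac12-3\eta)\Lambda m.$$

Hence $\sum_jY_j\ge e^{2\eta\Lambda m}\ge e^{2m}$. ∎

### B. Proofs for Section IV

#### B.1 Proof of Lemma 6

Take two copies of the underlying multigraph, and join the two copies of each node $v$ by $\Delta-\deg v$ parallel edges. The result is $\Delta$-regular and has $n'=2n$ nodes. Let $S$ be its set of paths with $\ell$ arcs. Then $|S|$ is at least twice the number we wish to bound.

A walk is *non-backtracking* if it never follows an arc by its opposite. There are $n'\Delta(\Delta-1)^{\ell-1}$ such walks with $\ell$ arcs. Put

$$K=\ln\frac{n'\Delta(\Delta-1)^{\ell-1}}{|S|}\ge0.$$

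It suffices to prove $K\ge\ell^2/(104n')$ when $S\ne\emptyset$ and $\ell^2\ge104n'$. In that case $\ell<n'$, and $k:=\lceil12n'/\ell\rceil$ satisfies $k\le13n'/\ell\le\ell/8$.

*Entropy.* Let $X=(X_1,\dots,X_\ell)$ be the arcs of a uniformly random member of $S$, with nodes $u_0,\dots,u_\ell$. Write $\operatorname{Ent}$ for Shannon entropy, and put

$$K_j=\ln(\Delta-1)-\operatorname{Ent}(X_j\mid X_1,\dots,X_{j-1})\ge0\qquad(2\le j\le\ell).$$

The chain rule gives $K\ge\sum_jK_j$.

For $k\le t\le\ell-k$, let $\psi_t$ be the fraction of the $k$-arc non-backtracking continuations of $X_1,\dots,X_t$ that enter one of $u_0,\dots,u_t$. The actual continuation is among the other $(1-\psi_t)(\Delta-1)^k$. Hence

$$K_{t+1}+\dots+K_{t+k}\ge-\mathbb E\ln(1-\psi_t)\ge\mathbb E\psi_t.$$

Summing over $t$ gives

$$kK\ge\sum_{t=k}^{\ell-k}\mathbb E\psi_t.\tag{8}$$

*Recurrence.* Fix $X$, and let $U$ be its set of nodes. For an arc $a$ with tail in $U$, consider a random non-backtracking walk of $k$ arcs that begins with $a$. Let $q_a$ be the probability that none of its arcs has its head in $U$.

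Now run a non-backtracking random walk from a uniformly random arc. By regularity, each of its arcs is uniformly distributed. For $j\in[k]$, consider the event that arc $j$ has its tail in $U$, while arcs $j,\dots,j+k-1$ have their heads outside $U$. These $k$ events are disjoint, and each has probability $\sum_aq_a/(\Delta n')$. Therefore

$$\sum_aq_a\le\frac{\Delta n'}{k}\le\frac{(\Delta-2)\ell}{4}.$$

*Reversal.* A *side arc* at $u_t$ is an arc leaving $u_t$ other than $X_{t+1}$ and the opposite of $X_t$. There are $\Delta-2$ of them. For each side arc at $u_t$ with $k\le t\le\ell-k$, take the probability that the $k$-arc walk beginning with it enters $\{u_0,\dots,u_t\}$. Let $B^-$ be the sum of these probabilities. Define $B^+$ in the same way with $\{u_t,\dots,u_\ell\}$. By the recurrence bound,

$$B^-+B^+\ge(\Delta-2)(\ell-2k)-\frac{(\Delta-2)\ell}4\ge\frac{(\Delta-2)\ell}2.$$

Reversing a path is a bijection of $S$ that exchanges $B^-$ and $B^+$. So $\mathbb EB^-\ge(\Delta-2)\ell/4$.

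A random continuation begins with any given side arc with probability $1/(\Delta-1)$. Hence $\sum_t\psi_t\ge B^-/(\Delta-1)$. By (8), $kK\ge\ell/8$, and therefore $K\ge\ell^2/(104n')$.

*Total weight.* If $c\ge\theta_0$, every arc has weight at most $e^\delta/(\Delta-1)$. Also, $\delta\ell-\ell^2/(208n)\le52n\delta_+^2$ for all $\ell\geq0$. The total weight of all paths is thus at most

$$n+\tfrac32e\,n(n-1)e^{52n\delta_+^2}\le5n^2e^{52n\delta_+^2}.\qquad∎$$

#### B.2 Proof of Lemma 7

Let $Z_k(v)$ be the total weight of the paths from $v$ to $d$ with at most $k$ arcs. Write $\operatorname{end}(\alpha)$ for the last node of a path $\alpha$.

*Step 1: a splicing inequality.* We claim that

$$\sum_{\alpha}x(\alpha)\,Z_{k-|\alpha|}(\operatorname{end}(\alpha))\le\chi^2Z_k(v),\tag{9}$$

where $\alpha$ ranges over the paths from $v$ with at most $k$ arcs.

The left side is a sum over pairs $(\alpha,\rho)$, where $\rho$ is a path from $\operatorname{end}(\alpha)$ to $d$. Let $z$ be the first node of $\alpha$ that lies on $\rho$. Cut both paths at $z$, writing $\alpha=\alpha_1\alpha_2$ and $\rho=\rho_1\rho_2$. Then $\alpha_1\rho_2$ is a path from $v$ to $d$ with at most $k$ arcs. The triple $(\alpha_1\rho_2,\alpha_2,\rho_1)$ determines the pair, since $z$ is the first node of $\alpha_2$. It also has the same product of weights. Summing over all triples proves (9).

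*Step 2: the estimator.* Fix $\epsilon\le1/2$. For $k=0,\dots,n-1$ in turn, we compute numbers $h_k(v)$ with

$$|h_k(v)-Z_k(v)|\le\epsilon Z_k(v).$$

The value $Z_k(d)=1$ is set exactly. So are the zero values, which breadth-first search identifies. This covers $k=0$. Consider any other pair $(k,v)$, and suppose that all earlier estimates are accurate.

Form the tree of paths from $v$ that have at most $k$ arcs and contain $d$ only as their last node, if at all. The children of a path are its extensions by one arc. For $\alpha$ other than the root, put

$$\omega(\alpha)=x(\alpha)\,h_{k-|\alpha|}(\operatorname{end}(\alpha)).$$

At the root, let $\omega$ equal $\omega_0$, the sum of $\omega$ over the root's children. If $\omega(\alpha)=0$, then $d$ is too far from $\operatorname{end}(\alpha)$, so $\omega$ also vanishes on all descendants of $\alpha$.

Start with one particle at the root. For each child $\alpha'$ of $\alpha$, a particle at $\alpha$ creates a number of particles at $\alpha'$. This number is $\omega(\alpha')/\omega(\alpha)$, rounded at random to an adjacent integer so as to preserve its mean. All roundings are independent, and the variance of each is at most its mean. Only occupied parts of the tree are generated.

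The expected number of particles at $\alpha$ is $\omega(\alpha)/\omega_0$. Let $Y$ be the number of particles at paths that end at $d$. Then $\mathbb E[\omega_0Y]=Z_k(v)$. The estimator is thus unbiased, and errors do not accumulate from one level to the next.

*Step 3: cost and variance.* Splitting a path at its first arc gives $Z_k(v)\le2\omega_0$. By (9),

$$\omega_0\le\sum_{\alpha\ne\mathrm{root}}\omega(\alpha)\le2\chi^2Z_k(v).$$

So a run has at most $1+4\chi^2$ particles in expectation, and $\mathbb EY\ge1/(2\chi^2)$.

For a non-root $\alpha$ with $\omega(\alpha)>0$, let $y(\alpha)$ be the expected contribution to $Y$ of one particle at $\alpha$. Then $\omega(\alpha)y(\alpha)$ is the total weight of the paths in the tree that begin with $\alpha$ and end at $d$. In particular, $y(\alpha)\le2$. Reveal the particles one generation at a time, and add the variances of the resulting martingale increments. This gives

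$$\operatorname{Var}Y\le\sum_{\alpha\ne\mathrm{root}}\frac{\omega(\alpha)}{\omega_0}y(\alpha)^2\le2\sum_{\alpha\ne\mathrm{root}}\frac{\omega(\alpha)y(\alpha)}{\omega_0}\le2k\,\mathbb EY.$$

Hence $\operatorname{Var}Y/(\mathbb EY)^2\le4n\chi^2$.

For $\zeta'\in(0,1)$, let $h_k(v)$ be the average of $\omega_0Y$ over $J=\lceil4n\chi^2/(\epsilon^2\zeta')\rceil$ independent runs. Abort if these runs create more than $J(1+4\chi^2)/\zeta'$ particles. By the inequalities of Chebyshev and Markov, the step fails with probability at most $2\zeta'$. There are at most $n^2$ pairs $(k,v)$. So we obtain the total route weight $Z=Z_{n-1}(o)$ to relative error $\epsilon$, with failure probability at most $2n^2\zeta'$. The number of particles is at most $\chi^4$ times a polynomial in $n$, $1/\epsilon$ and $1/\zeta'$.

*Step 4: the loading.* We have $W_a=1-Z^{(a)}/Z$, where $Z^{(a)}$ is the total route weight after deleting arc $a$. Deleting an arc preserves the bound $\chi$. Estimating $Z$ and every $Z^{(a)}$ therefore gives each $W_a$ to within $4\epsilon$.

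To work with finitely many bits, first round the arc weights down to dyadic rationals, with relative error at most $\epsilon/n$. This preserves the bound $\chi$ and changes each $W_a$ by at most $2\epsilon$. The numbers $h_k(v)$ then have a common denominator whose bit length grows linearly in $k$, so each particle takes polynomial time. The coin flips can be simulated in polynomial time with total error probability at most $\zeta/2$.

Finally, round each estimate to a dyadic rational in $[0,1]$, at an extra error of at most $\epsilon$. Taking $\epsilon=\min\{\epsilon',1\}/7$ and $\zeta'=\zeta/(4n^2(|A|+1))$ proves the lemma. ∎
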